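# The Limits of Hierarchical Self-Attention: An Exact Trade-off Between Score Measurements, Depth and Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical Self-Attention (HSA) replaces Softmax attention by a stochastic matrix that is constant on the blocks of a given tree. It finds the closest such matrix in reverse KL-divergence, in linear time on every binary tree. We ask whether the same is possible for the worst-case error of the attention output, that is, the largest total variation distance in any row.

Let $\eta$ be the smallest error of any block-constrained matrix on $N$ tokens. For every fixed $k\ge1$ and $\varepsilon>0$, we give a randomized algorithm that reads $\tilde O(ND^{1/k})$ scores on a binary tree of depth $D$, runs in the same time, and reaches error $1-(1-\eta)(1-k\eta)_++\varepsilon$. We then show that this trade-off is exact. Fix $0<\rho\le1$ and $0<\gamma<1$. On trees of depth at most $N^\rho$, no algorithm that outputs a block-constrained matrix after $N^{1+\gamma}$ linear measurements of the scores can improve the curve with $k=\lceil\rho/\gamma\rceil$ by a constant, at any $\eta\in(0,1)$. The measurements may have any integer coefficients of polylogarithmic length, which covers HSA. In particular, on general binary trees, approximation factors $3,4,5,\dots$ have exponents exactly $3/2,4/3,5/4,\dots$, and every factor below $3$ has exponent $2$.

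The lower bound is unconditional for general score matrices. For explicitly given, LayerNorm-normalized queries and keys, beating the same exponents would give an exponential speed-up for CNF-SAT of unbounded clause width.

## 1 Introduction

The quadratic cost of self-attention has prompted many attempts to replace the attention matrix by a structured one. When the tokens come with a hierarchy, it is natural to let all the tokens of one subtree give a single, shared weight to all the tokens of a sibling subtree. Amizadeh, Abdali, Li and Koishida [1] developed this idea into HSA. They proved that HSA is the closest matrix of this form to Softmax attention in reverse KL-divergence. They also computed it in time proportional to the number of blocks, whatever the depth of the tree, and substituted it into pre-trained transformers without retraining.

For such a substitution, one would like the *output* of the layer to change as little as the hierarchy allows. KL-optimality does not ensure this, as we will see. It is therefore natural to look for a better choice of block values at a similar cost. Existing hardness results for attention [2–4] do not settle the matter, since they do not assume that a good hierarchical approximation exists. In this paper, we determine how far such an improvement can go:

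- We show that HSA can have error close to $1$ when another matrix with the same blocks has error close to $0$.
- For every hierarchy, we give a randomized algorithm that comes within a factor $k+1$ of the best error, plus $\varepsilon$. Up to factors polynomial in $k$, $1/\varepsilon$ and $\log N$, its overhead over HSA is $D^{1/k}$, where $D$ is the largest number of blocks in a row.
- We construct binary hierarchies on which this algorithm's whole error curve is optimal among algorithms that use linear measurements of the scores. Depth, which is free for HSA, thus has an exact polynomial price.
- We transfer the lower bound to algorithms that see the query and key vectors, by a reduction from CNF-SAT.

## 2 Measuring Hierarchical Approximation

A *hierarchy* is a rooted tree whose leaves are $N\ge3$ tokens and whose internal nodes have at least two children. We identify a node with its set of leaves. A *block* is an ordered pair $(A,B)$ of distinct siblings, and it *meets* row $i$ if $i\in A$. The sets $A\times B$ partition the off-diagonal entries of an $N\times N$ matrix.

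Let $S\ge N$ be the number of blocks, and let $D\ge2$ be the largest number of blocks meeting one row. In a binary hierarchy, $S=2N-2$ and $D$ is the depth.

**Definition 2.1 (Block Constraint [1]).** $\mathcal B$ is the set of stochastic matrices $\Theta$ with zero diagonal that take a single value $\theta_{AB}$ on each block. The *mass* of the block is $|B|\theta_{AB}$.

Given real scores $s_{ij}$, the Softmax attention matrix $P$ has zero diagonal, as in [1], and is defined by
$$w_{ij}=e^{s_{ij}},\qquad Z_i=\sum_{j\ne i}w_{ij},\qquad p_{ij}=w_{ij}/Z_i .$$
The *overlap* of two non-negative vectors is $\operatorname{ov}(u,v)=\sum_j\min(u_j,v_j)$. For probability vectors,
$$\operatorname{TV}(u,v)=1-\operatorname{ov}(u,v)=\sum_j(u_j-v_j)_+ .$$

**Definition 2.2 (Output Error).** Writing $\theta_i$ and $p_i$ for rows, let
$$\operatorname{err}(\Theta)=\max_{v\in[0,1]^N}\|\Theta v-Pv\|_\infty=\max_i\operatorname{TV}(\theta_i,p_i),\qquad \eta=\min_{\Theta\in\mathcal B}\operatorname{err}(\Theta).$$

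**Definition 2.3 (Measurement).** A measurement returns the exact value of $\sum_{i\neq j}c_{ij}s_{ij}$, for integers $c_{ij}$ of $(\log N)^{O(1)}$ bits chosen by the algorithm. The choices may be adaptive and randomized.

Reading one score is a measurement, and so is summing the scores over a block. HSA depends only on these block sums, so it uses $S$ measurements. Our upper bounds on time count score evaluations and real arithmetic operations, including exponentials.

## 3 The Cost of Near-Optimal Hierarchical Attention

### 3.1 The Optimality of HSA Revisited

HSA minimizes over $\mathcal B$ the sum of the divergences
$$D_{KL}(\theta_i\|p_i)=\sum_j\theta_{ij}\log\theta_{ij}-\sum_j\theta_{ij}s_{ij}+\log Z_i .$$
The normalizers $Z_i$ do not affect the minimizer, and the scores enter only through block averages. This explains the speed of HSA. It also means that a few very low scores can suppress an otherwise important block.

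**Proposition 3.1 (The output error of HSA).** For every $\varepsilon>0$, there are scores on a complete binary hierarchy for which $\eta\le\varepsilon$, while HSA has error at least $1-\varepsilon$.

*Proof.* See Appendix C.1.

### 3.2 Approaching the Best Block-Constrained Matrix

For integers $k\ge1$, define
$$f_k(\eta)=1-(1-\eta)(1-k\eta)_+\ \le\ (k+1)\eta .$$

**Theorem 3.2 (The upper bound).** Given a hierarchy, access to individual scores, an integer $k\ge1$ and $\varepsilon\in(0,1)$, a randomized algorithm finds in time
$$S\cdot D^{1/k}\cdot\operatorname{poly}(k,1/\varepsilon,\log N)$$
a matrix $\Theta\in\mathcal B$ that satisfies $\operatorname{err}(\Theta)\le f_k(\eta)+\varepsilon$ with probability at least $1-1/N$. The algorithm does not need to know $\eta$. In time $N^2\operatorname{poly}(1/\varepsilon,\log N)$, the bound improves to $\eta+\varepsilon$.

*Proof.* See Appendices B and C.2.

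Intuitively, the normalizers are the only obstacle: once they are known, a nearly best matrix can be found in time $\tilde O(S)$. To estimate $Z_i$, we split the ancestors of token $i$ into $k$ levels by size. Token $i$ inspects the lowest level itself. On each higher level, it borrows a sampling distribution from a representative token that shares those blocks.

Each representative may miss an $\eta$ fraction of the row, and so may the token itself. This gives the factor $1-k\eta$. Imposing the block constraint then gives the factor $1-\eta$.

### 3.3 The Optimality of the Trade-off

Our main result is that all of these losses can be forced in a single row, against any algorithm in the model.

**Theorem 3.3 (The lower bound).** Fix $\rho\in(0,1]$ and $\gamma,\eta_0,\varepsilon\in(0,1)$, and put $k=\lceil\rho/\gamma\rceil$. Consider the following task:

> Given a binary hierarchy of depth at most $N^\rho$ and scores with $\eta\le\eta_0$, return with probability at least $2/3$ a matrix $\Theta\in\mathcal B$ with $\operatorname{err}(\Theta)\le f_k(\eta_0)-\varepsilon$.

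**(a)** No algorithm solves this task with $N^{1+\gamma+o(1)}$ measurements, regardless of its running time.

**(b)** Suppose that a word-RAM algorithm solves it in time $N^{1+\gamma+o(1)}d^{O(1)}$ for scores $\mathbf q_i^\top\mathbf k_j/\sqrt d$. Here the explicitly given vectors $\mathbf q_i,\mathbf k_j\in\mathbb R^d$ have mean zero and squared norm $d$, up to rounding to $O(\log Nd)$ bits. Then, for some $c>0$, the satisfiability of every CNF formula $\varphi$ on $n$ variables can be decided in randomized time $2^{(1-c)n}|\varphi|^{O(1)}$.

When $k=1$, both statements hold even for complete binary hierarchies.

*Proof.* See Appendix C.3.

Since $\rho/k\le\gamma$, Theorem 3.2 reaches $f_k(\eta_0)+\varepsilon$ within the same budget. Hence $f_{\lceil\rho/\gamma\rceil}(\eta_0)$ is the exact threshold in the measurement model. For example, on general binary hierarchies with $\eta\le0.01$, even $N^{1.01}$ measurements cannot guarantee error $0.99$.

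To express this through approximation factors, define the *exponent* of $\alpha\ge1$ as the infimum of all $e$ with the following property: for each fixed $\varepsilon>0$, error at most $\alpha\eta+\varepsilon$ is attainable in $\mathcal B$ with probability $2/3$ from $O(N^e)$ measurements.

**Corollary 3.4 (The exact exponents).** The exponents are as follows.

| Factor | Complete binary hierarchies | All binary hierarchies |
|---|---|---|
| $1\le\alpha<2$ | $2$ | $2$ |
| $2\le\alpha<3$ | at most $1$ | $2$ |
| $3\le\alpha<4$ | at most $1$ | $3/2$ |
| any $\alpha\ge2$ | at most $1$ | $1+1/(\lfloor\alpha\rfloor-1)$ |

*Proof.* See Appendix C.4.

## 4 Conclusions

In reverse KL-divergence, the closest hierarchical attention matrix can be found in linear time on every binary tree. We showed that this property does not extend to the worst-case output error, even approximately, for algorithms based on linear measurements. Balanced binary trees admit a factor $2$ in near-linear time, and no smaller factor with a subquadratic exponent. Deep trees admit no constant factor in near-linear time. Between these cases, the best error is determined by the single integer $\lceil\rho/\gamma\rceil$.

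## Appendix A: Related Work

**Hierarchical approximation:** KL-optimal block approximations appear in [5] for transition matrices and in [1] for attention. Other multi-scale attention schemes include [6, 7], and the error analysis of [7] depends on the spread of the scores inside a block. Guarantees relative to the best hierarchical matrix are known in the Frobenius norm [8, 9]. Those algorithms use products with the target matrix, which here would mean evaluating full attention. We know of no earlier subquadratic guarantee relative to the best output error in $\mathcal B$.

**The hardness of attention:** The closest lower bound is that of Haverbeck et al. [4], which strengthens [2, 3]. Under the Strong Exponential Time Hypothesis (SETH), it excludes every non-trivial uniform guarantee in truly subquadratic time. The device of hiding a heavy key comes from this line of work. Our instances must also be close to $\mathcal B$, so keys that together carry much more than $\eta$ of a row have to be shared with other rows. This restriction produces the intermediate exponents.

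We do not assume bounded-width SETH, since a refutation of the Exponential Time Hypothesis has been announced [21]. Theorem 3.3(a) needs no hypothesis. Theorem 3.3(b) concerns formulas of unbounded width, for which we know of no algorithm with the stated running time.

**Borrowed techniques:** Estimating normalizers first is the strategy of [10, 11]. Trade-offs with exponents $1+1/k$ are familiar from graph diameter [12, 13], and the lower bounds in [13] also spread the parts of one hidden solution over many places. Our reductions use split-and-list [14] and the simulation of queries by communication [15]. Algorithm 2 is the standard exponential-weights method for zero-sum games [18]. Its inner step uses list merging, as for series-parallel networks [16].

## Appendix B: Efficient Calculation

### B.1 A One-Sided Estimator

Let $Y\ge0$ be a random variable with finite support and tail $F(t)=\Pr[Y>t]$. Let $\hat F$ be the empirical tail of $m$ independent samples, and let $\delta\in(0,1)$. The Dvoretzky–Kiefer–Wolfowitz inequality [17] states that
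$$\sup_t|\hat F(t)-F(t)|\le\delta \tag{1}$$
with probability at least $1-2e^{-2m\delta^2}$. Define the trimmed mean $\operatorname{Est}(Y)=\int_0^\infty(\hat F(t)-\delta)_+\,dt$. Under (1), the integrand lies between $(F-2\delta)_+$ and $F$. Therefore
$$\mathbb E\min(Y,c)-2\delta c\ \le\ \operatorname{Est}(Y)\ \le\ \mathbb EY\qquad\text{for every }c\ge0. \tag{2}$$
If $Y$ is always positive, so is $\operatorname{Est}(Y)$.

We will make $\operatorname{poly}(N,k,1/\delta)$ estimates, each from $O(\delta^{-2}\log(Nk/\delta))$ fresh samples. By a union bound, (1) holds for all of them with probability at least $1-1/N$. We assume this event below.

### B.2 Estimating the Normalizers

Put $r=D^{1/k}>1$. The *level* of a non-root node $A$, and of each block $(A,B)$, is the largest $l\in\{1,\dots,k\}$ with $|A|\ge r^{l-1}$. Let $J_{i,l}$ be the union of the sets $B$ over the level-$l$ blocks $(A,B)$ meeting row $i$. For fixed $i$, these sets partition the tokens other than $i$.

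In each inclusion-minimal node of level $l$, choose one token as a *level-$l$ representative*. Every token is then a level-1 representative.

**Algorithm 1 (Normalizer Estimation).**

1. For each $l$, each level-$l$ representative $h$ and each level-$l$ block $(A,B)$ meeting row $h$, compute $W_{h,B}=\operatorname{Est}(w_{hj})$ with $j$ uniform in $B$.
2. For each token $i$, set $\tilde Z_{i,1}=\sum|B|W_{i,B}$, summed over the level-1 blocks meeting row $i$.
3. For each $i$ and each $l\ge2$ with $J_{i,l}\ne\emptyset$, take a level-$l$ representative $h$ inside the lowest level-$l$ ancestor of $i$. Every level-$l$ block meeting row $i$ also meets row $h$. Let $R$ be the distribution on $J_{i,l}$ with $R(j)\propto W_{h,B}$ for $j\in B$. Set $\tilde Z_{i,l}=\operatorname{Est}(w_{ij}/R(j))$ with $j\sim R$.
4. Return $\tilde Z_i=\sum_l\tilde Z_{i,l}$, where empty levels contribute zero.

**Lemma B.1.** Algorithm 1 takes time $Sr\operatorname{poly}(k,1/\delta,\log N)$. Its outputs are positive and satisfy
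$$1-k\eta-2k\delta\ \le\ \tilde Z_i/Z_i\ \le\ 1 .$$

*Proof of correctness.* Positivity is clear. By (2), $\tilde Z_{i,l}\le\sum_{j\in J_{i,l}}w_{ij}$, which gives the upper bound.

For the lower bound, let $\Theta^*\in\mathcal B$ have error $\eta$. Applying (2) in Step 1 with $c=Z_h\theta^*_{AB}$ gives
$$\frac{|B|W_{h,B}}{Z_h}\ \ge\ \sum_{j\in B}\min(p_{hj},\theta^*_{AB})-2\delta|B|\theta^*_{AB}. \tag{3}$$
Write $o_l=\sum_{j\in J_{i,l}}\min(p_{ij},\theta^*_{ij})$ and $x_l=\sum_{j\in J_{i,l}}\theta^*_{ij}$. Taking $h=i$ in (3) shows that $\tilde Z_{i,1}/Z_i\ge o_1-2\delta x_1$.

Now consider Step 3. The normalizing constant of $R$ is at most $Z_h$, by (2), so $R(j)\ge W_{h,B}/Z_h$ for $j\in B$. Rows $i$ and $h$ of $\Theta^*$ agree on $J_{i,l}$. Both $R$ and $\theta_i^*$ are constant on each $B$, so (3) yields
$$\sum_{j\in J_{i,l}}(\theta^*_{ij}-R(j))_+\ \le\ \sum_{j\in J_{i,l}}(\theta^*_{hj}-p_{hj})_++2\delta x_l\ \le\ \eta+2\delta x_l .$$
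Applying (2) with $c=Z_i$, we obtain
$$\frac{\tilde Z_{i,l}}{Z_i}\ \ge\ \sum_{j\in J_{i,l}}\min(p_{ij},R(j))-2\delta\ \ge\ o_l-\eta-2\delta x_l-2\delta .$$
Summing over the levels and using $\sum_l o_l\ge1-\eta$ and $\sum_l x_l=1$ proves the lower bound.

*Proof of complexity.* The minimal nodes of level $l$ are disjoint and have at least $r^{l-1}$ tokens each. None of them properly contains another node of level $l$. For $l<k$, a level-$l$ node has fewer than $r^l$ tokens, so it contains fewer than $r$ level-$l$ representatives. These levels therefore need at most $Sr$ estimates in Step 1. Level $k$ has at most $N/r^{k-1}$ representatives and needs at most $ND/r^{k-1}=Nr$ estimates.

Step 3 needs at most $Nk$ estimates. Each representative lists its level-$l$ blocks from the top of the tree downwards, with prefix sums of $|B|W_{h,B}$. The blocks that form $J_{i,l}$ are a prefix of this list, so a sample from $R$ costs one binary search. ∎

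### B.3 Optimizing over the Block Constraint

**Lemma B.2.** For each block, let $G_{AB}$ be a concave, non-decreasing, eventually constant, piecewise linear function on $[0,\infty)$ with $G_{AB}(0)=0$. Suppose that these functions have $Q\ge S$ pieces in total. Then the block masses $x_{AB}$ of a matrix in $\mathcal B$ maximizing $\sum G_{AB}(x_{AB})$ can be found in time $O(Q\log^2Q)$.

*Proof.* We may allow row sums below $1$, since the missing mass of row $i$ can be added to a block $(\{i\},B)$ at the end.

Let $V_A(y)$ be the best total gain from the blocks $(A',B)$ with $A'\subseteq A$, when each row may spend at most $y$ on them. Then
$$V_A(y)=\max_{x\ge0,\ \sum_Bx_{AB}\le y}\Big[\sum_BG_{AB}(x_{AB})+\sum_{C\text{ child of }A}V_C\Big(y-\sum_Bx_{AB}\Big)\Big].$$
Represent each function by its pieces of positive slope, in decreasing order of slope. Store them in a balanced search tree with subtree lengths and lazy slope increments. We compute $V_A$ in two steps.

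First, we add the functions $V_C$. A function with $t$ pieces is a sum of $t$ terms $c\min(y,y_0)$ with $c\ge0$. To add one term, split or extend the list at position $y_0$ and raise all earlier slopes by $c$. This takes time $O(\log Q)$ and creates at most one piece. Thus no list is longer than the number of input pieces in its subtree. We add into the list of the child whose subtree has the most input pieces. Each input piece is then charged at most $\log_2Q$ times.

Second, we insert the pieces of the functions $G_{AB}$ in order of slope. By concavity, the best use of a budget $y$ is the initial portion of length $y$ of the merged list, so this list represents $V_A$. We record the position of each inserted piece in it.

Finally, we descend from the root with budget $1$. At node $A$, the recorded positions determine the masses $x_{AB}$, and the remaining budget is passed to every child. ∎

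Now let $U=(u_{ij})$ be a non-negative matrix whose entries can be evaluated, and put $o_i(\Theta)=\operatorname{ov}(\theta_i,u_i)\in[0,1]$.

**Algorithm 2 (Overlap Maximization).** For $t=1,\dots,T=\lceil\delta^{-2}\ln N\rceil$:

1. Let $\lambda^t$ be the distribution on rows with $\lambda^t_i\propto\exp(-\delta\sum_{t'<t}\hat o_i^{\,t'})$.
2. For each block, draw samples of $Y=|B|u_{ij}$, with $i\sim\lambda^t$ conditioned on $A$ and $j$ uniform in $B$. Let $G_{AB}(x)$ be $\lambda^t(A)$ times the sample mean of $\min(x,Y)$.
3. Obtain $\Theta^t$ from Lemma B.2.
4. For each $i$, let $\hat o_i^{\,t}$ be a sample mean of $\min(1,u_{ij}/\theta^t_{ij})$ with $j\sim\theta_i^t$.

Return the average $\bar\Theta$ of the matrices $\Theta^t$.

**Lemma B.3.** Algorithm 2 takes time $S\operatorname{poly}(k,1/\delta,\log N)$, and
$$\min_io_i(\bar\Theta)\ge o^*-6\delta,\qquad\text{where } o^*=\max_{\Theta\in\mathcal B}\min_io_i(\Theta).$$

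*Proof.* For $\Theta\in\mathcal B$ with masses $x_{AB}$, we have
$$\sum_i\lambda^t_io_i(\Theta)=\sum_{(A,B)}\lambda^t(A)\int_0^{x_{AB}}\Pr[Y>y]\,dy .$$
By (1), this differs from $\sum G_{AB}(x_{AB})$ by at most $\delta\sum\lambda^t(A)x_{AB}=\delta$. The bound holds for all $\Theta\in\mathcal B$ at once, so $\sum_i\lambda_i^to_i(\Theta^t)\ge o^*-2\delta$.

The variable in Step 4 lies in $[0,1]$ and has mean $o_i(\Theta^t)$. Hence $|\hat o_i^{\,t}-o_i(\Theta^t)|\le\delta$.

For any sequence of vectors in $[0,1]^N$, exponential weights satisfy [18, Theorem 2.2]
$$\frac1T\sum_t\langle\lambda^t,\hat o^{\,t}\rangle\ \le\ \min_i\frac1T\sum_t\hat o_i^{\,t}+\frac{\ln N}{\delta T}+\frac\delta8 .$$
Combining these bounds gives $\frac1T\sum_to_i(\Theta^t)\ge o^*-6\delta$ for every $i$. Since $o_i$ is concave and $\mathcal B$ is convex, the claim follows.

For the running time, order the tokens so that every node is an interval. Samples in Step 2 then come from prefix sums of $\lambda^t$. Samples in Step 4 come from binary search on the cumulative masses along a root-to-leaf path, using ancestor pointers at distances $1,2,4,\dots$. ∎

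## Appendix C: Proofs

### C.1 Proposition 3.1: The Output Error of HSA

Choose a power of two $1/\delta\ge4/\varepsilon$ with $\delta\le1/2$, and a complete binary hierarchy with $N\ge2/\delta$. Mark a $\delta$ fraction of each half. Set $w_{ij}=\delta$ within a half. Across the halves, set $w_{ij}=1$ for unmarked $j$ and $w_{ij}=\delta^{2/\delta}$ for marked $j$.

Since $Z_i\le(1+\delta)N/2$, the uniform distribution on the opposite half has overlap at least $(1-\delta)/(1+\delta)$ with $p_i$. Thus $\eta\le2\delta$. Also, $p_i$ puts mass at most $\delta/(1-\delta)\le2\delta$ on its own half.

The KL objective of Section 3.1 keeps its minimizer when every score is replaced by its block average. After this replacement, the weights are $\delta$ within a half and $\delta^2$ across. Their Softmax matrix lies in $\mathcal B$, so it is the HSA matrix. It puts mass at most $2\delta$ on the opposite half. Its overlap with $p_i$ is therefore at most $4\delta\le\varepsilon$. ∎

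### C.2 Theorem 3.2: The Upper Bound

Set $\delta=\varepsilon/(12k)$. Run Algorithm 1, and then Algorithm 2 on $u_{ij}=w_{ij}/\tilde Z_i$. By Lemma B.1, $p_i=t_iu_i$ with $t_i\in(0,1]$ and $t_i\ge1-k\eta-\varepsilon/2$.

Since $u_i\ge p_i$, we have $o^*\ge1-\eta$. Lemma B.3 then gives $\operatorname{ov}(\bar\theta_i,u_i)\ge1-\eta-\varepsilon/2$. Using $\min(a,tb)\ge t\min(a,b)$ for $t\in[0,1]$, we get
$$\operatorname{ov}(\bar\theta_i,p_i)\ \ge\ t_i\operatorname{ov}(\bar\theta_i,u_i)\ \ge\ (1-k\eta)_+(1-\eta)-\varepsilon .$$
For the last claim, compute the $Z_i$ exactly and run Algorithm 2 on $U=P$ with $\delta=\varepsilon/6$. ∎

### C.3 Theorem 3.3: The Lower Bound

We encode the search for the unique zero $z^*$ of a function $g:\{0,1\}^n\to\mathbb Z_{\ge0}$. For $k\ge2$, this single zero creates heavy keys at $k-1$ different scales of the hierarchy, each visible to a smaller subtree than the last. We then show that any output beating $f_k$ reveals a short list containing $z^*$.

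**Parameters.** If $k\ge2$, let $L=k-1$ and fix $\sigma$ with $\gamma<\sigma<\rho/L$. This is possible because $L<\rho/\gamma$. If $k=1$, let $L=\sigma=1$. By continuity, we can fix $0<\beta<\min(\eta_0,1/k)$ with
$$(1-\beta)(1-k\beta)\le1-f_k(\eta_0)+\varepsilon/4. \tag{4}$$
Put $\kappa=\varepsilon/(2L+2)$, and fix a power of two $K\ge(2/\kappa)^2$. All of these are constants, and $n$ tends to infinity.

Let $r$ be the largest power of $K$ not exceeding $2^{n\sigma/(1+\sigma)}$. Split each $z\in\{0,1\}^n$ into parts $(z_1,\dots,z_{L+1})$, where each of $z_2,\dots,z_{L+1}$ takes $r$ values. Then $z_1$ takes $2^n/r^L\ge r$ values, since $L\sigma\le1$.

**The gadget.** A gadget is a complete binary tree with $K2^K$ leaves. Fix a subtree with $K$ leaves, call these leaves *probes*, and label them $1,\dots,K$. The path from this subtree to the gadget's root passes $K$ sibling subtrees $E_1,\dots,E_K$. Writing $\operatorname{sib}(X)$ for the sibling of a node $X$, each block $(\operatorname{sib}(E_m),E_m)$ meets the row of every probe in the gadget.

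**The hierarchy for $k\ge2$.** We define a tree $T_a$ for each prefix $a=(z_1,\dots,z_l)$ with $0\le l\le L$. If $l=L$, then $T_a$ is a gadget. Otherwise:

1. Join the trees $T_{ac}$, over all values $c$ of $z_{l+1}$, by a complete binary tree.
2. For each value $b$ of $(z_{l+2},\dots,z_{L+1})$ in turn, add a new root. Its children are the current tree and a new two-leaf subtree $X_{a,b}$, called a *slot*.

The hierarchy is $T_\emptyset$. Note that a slot specifies every part of a string except the one that follows $a$.

**The hierarchy for $k=1$.** Take a complete binary tree whose left half consists of one gadget $T_c$ for each value $c$ of $z_1$. In the right half, designate $r$ pairs of sibling leaves as the slots $X_{\emptyset,b}$.

In both cases there are $2^n/r$ gadgets and at most $L2^n/r$ slots. Hence
$$N=\Theta(2^n/r),\qquad r=\Theta(N^\sigma),\qquad 2^n=\Theta(N^{1+\sigma}).$$
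The depth is $O(r^L+n)$ for $k\ge2$ and $\log_2N$ for $k=1$. In either case it is at most $N^\rho$ for large $n$. The sibling of every token is another token, which we call its *twin*.

**The scores.** We build one instance for each digit position $t\in\{1,\dots,\log_Kr\}$.

- The *code* of $z$ is $(z_1,\dots,z_L,m)$, where $m\in\{1,\dots,K\}$ is the $t$-th base-$K$ digit of $z_{L+1}$.
- The *address* of token $i$ is the longest $a$ with $i\in T_a$, followed by the label of $i$ if it is a probe.
- $\mu(i,z)$ is the length of the longest common prefix of this address and this code.

Call $(i,j)$ a *test pair* if $j\in X_{a,b}$ and $i\in T_{ac}$ for some $a,b,c$. It tests the string $z(i,j)=(a,c,b)$. For $k=1$, we also require that $i$ be a probe whose label is the $t$-th digit of $b$. Define the following base weights.

| Pair $(i,j)$ | $w^0_{ij}$ |
|---|---|
| $j$ is the twin of $i$ | $1-\beta$ if $i$ is a probe, and $1$ otherwise |
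| $i$ is a probe with label $m$, and $j\in E_m$ in its gadget | $\beta/\lvert E_m\rvert$ |
| test pair, $k\ge2$, with $\mu=\mu(i,z(i,j))$ | $\dfrac{\mu\beta}{2\min(\mu,L)(1-\mu\beta)}$ |
| test pair, $k=1$ | $\dfrac{\beta}{2(1-\beta)}$ |
| any other pair | $N^{-3}$ |

Set $s_{ij}=\ln w^0_{ij}$, except on test pairs, where
$$s_{ij}=\ln w^0_{ij}-3\ln N\cdot g(z(i,j)). \tag{5}$$

**The ideal matrix.** Suppose that $g$ has a unique zero $z^*$. Delete the weights of the "other" pairs and of the test pairs with $g\ge1$, and normalize the rows. Call the result $P^\circ$. Each row loses weight $O(N^{-2})$ and keeps weight at least $1$, so
$$\max_i\operatorname{TV}(p_i,p_i^\circ)=o(1). \tag{6}$$
The next two lemmas hold for any scores that satisfy (6).

For $l\le L$, let $X_l$ be the slot that specifies every part of $z^*$ except $z_l^*$. Let $i^*$ be the probe whose address is the code of $z^*$. Let $X_{L+1}$ be the subtree $E_m$ of its gadget, where $m$ is its label.

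Let $v_i$ be the probability vector given by the first two lines of the table. For $k\ge2$, token $i$ tests $z^*$ exactly at the slots $X_l$ with $l\le\min(\mu,L)$, where $\mu=\mu(i,z^*)$. Therefore
$$p_i^\circ=(1-\mu\beta)\,v_i+\mu\beta\operatorname{Unif}\big(X_1\cup\dots\cup X_{\min(\mu,L)}\big), \tag{7}$$
where the second term is absent if $\mu=0$. For $k=1$, we have $p_i^\circ=v_i$ for $i\ne i^*$, and $p^\circ_{i^*}=(1-\beta)v_{i^*}+\beta\operatorname{Unif}(X_1)$.

In both cases, $p^\circ_{i^*}$ puts mass $(1-\beta)(1-k\beta)$ on the twin of $i^*$, and the rest on $X_1\cup\dots\cup X_{L+1}$.

**Lemma C.1 (A good approximation exists).** $\eta\le\beta+o(1)$, so $\eta\le\eta_0$ for large $n$.

*Proof.* Let $k\ge2$. Give mass $\beta$ to each block $(\operatorname{sib}(X_l),X_l)$ for $1\le l\le L+1$, and give the remaining mass of each row to its twin. Since $(L+1)\beta<1$, this defines a matrix $\Theta^*\in\mathcal B$.

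Consider a token $i\ne i^*$, so that $\mu=\mu(i,z^*)\le L$. By construction:

- $i\in\operatorname{sib}(X_l)$ for $l\le\mu$, and both $\theta^*_i$ and $p_i^\circ$ spread mass $\beta$ uniformly on these $X_l$.
- $i\notin\operatorname{sib}(X_l)$ for $l\ge\mu+2$, since $\operatorname{sib}(X_l)\subseteq T_{(z_1^*,\dots,z^*_{l-1})}$.
- If $i$ is a probe, then $i\in\operatorname{sib}(X_{\mu+1})$.

If $i$ is not a probe, its twin receives at most $1-\mu\beta$ from $\Theta^*$. If $i$ is a probe, its twin receives $1-(\mu+1)\beta\le(1-\mu\beta)(1-\beta)$. By (7), neither amount exceeds the corresponding entry of $p_i^\circ$. So $\theta_i^*$ exceeds $p_i^\circ$ only on $X_{\mu+1}$, by at most $\beta$ in total.

For $i^*$, the row $p_{i^*}^\circ$ exceeds $\theta^*_{i^*}$ only on $X_1\cup\dots\cup X_L$. The total excess is $(L+1)\beta-L\beta=\beta$.

For $k=1$, give mass $\beta$ to $(\operatorname{sib}(X_2),X_2)$ and the rest to twins. For $i\ne i^*$, both $\theta_i^*$ and $p_i^\circ$ put at least $1-\beta$ on the twin. For $i^*$, we have $\theta^*_{i^*}=v_{i^*}$, which is within $\beta$ of $p^\circ_{i^*}$.

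In both cases, (6) completes the proof. ∎

**Lemma C.2 (Decoding).** Run an algorithm for the task $O(\log n)$ times on each of the $\log_Kr$ instances. From the outputs, we can compute a list of strings whose length and construction time are at most $\operatorname{poly}(n)\,2^n/\sqrt r$. If $g$ has a unique zero $z^*$, the list contains $z^*$ with probability at least $0.9$.

*Proof.* We stop any run that exceeds its budget and discard outputs outside $\mathcal B$. Call a node $X$ *heavy* in an output if the block $(\operatorname{sib}(X),X)$ has mass at least $\kappa$. The list has two parts.

*The slot part (only for $k\ge2$).* For every slot $X_{a,b}$ that is heavy in some output, list $(a,c,b)$ for all $c$. For fixed $a$, the blocks of the slots $X_{a,b}$ all meet a common row, so at most $1/\kappa$ of them are heavy. There are $O(N)$ pairs $(a,c)$. Each output therefore contributes $O(N)$ strings.

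*The digit part.* For each gadget $T_a$ and position $t$, retain the labels $m$ for which $E_m$ is heavy in more than half of the runs for $t$. Each output has at most $1/\kappa$ heavy subtrees $E_m$ in this gadget, so at most $2/\kappa\le\sqrt K$ labels are retained. List every $(a,z_{L+1})$ whose digits are all retained. This gives at most $\sqrt r$ strings per gadget, and $2^n/\sqrt r$ in total.

Now suppose that $z^*$ is the unique zero. By Lemma C.1 and a Chernoff bound, with probability at least $0.9$, more than half of the runs succeed for every $t$. A successful output satisfies
$$\operatorname{ov}(\theta_{i^*},p^\circ_{i^*})\ge1-f_k(\eta_0)+\varepsilon-o(1).$$
By (4), the twin contributes at most $1-f_k(\eta_0)+\varepsilon/4$. So $\theta_{i^*}$ puts mass at least $\varepsilon/2=(L+1)\kappa$ on $X_1\cup\dots\cup X_{L+1}$.

For $k\ge2$, one of these nodes is therefore heavy. For $k=1$, the row is constant on the right half of the tree, so $X_1$ receives at most $4/N$ and $X_2$ is heavy.

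If $k\ge2$ and some $X_l$ with $l\le L$ is heavy in any run, then $z^*$ is in the slot part. Otherwise, $X_{L+1}$ is heavy in every successful run. Then every digit of $z^*_{L+1}$ is retained in the gadget $T_{(z_1^*,\dots,z_L^*)}$, and $z^*$ is in the digit part. ∎

**Proof of (a).** We use the lower bound for unique disjointness [19]. Two players hold subsets $Y_1,Y_2$ of a universe of size $u$, with $|Y_1\cap Y_2|\le1$. Deciding with probability $2/3$ whether the sets intersect requires $\Omega(u)$ bits of communication, even with shared randomness.

Take the universe $\{0,1\}^n$ and $g=2-\mathbf 1_{Y_1}-\mathbf 1_{Y_2}$. By (5), each measurement equals a publicly known number plus $3\ln N$ times the sum of two integers. Each player knows one of these integers, and both have $(\log N)^{O(1)}$ bits. The players can therefore simulate all the runs of Lemma C.2 with $N^{1+\gamma+o(1)}$ bits.

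They then check each listed string, using two bits per string. This decides unique disjointness with
$$N^{1+\gamma+o(1)}+\operatorname{poly}(n)\,2^n/\sqrt r=o(2^n)$$
bits, since $\gamma<\sigma$. This is a contradiction. ∎

**Proof of (b).** Let $\varphi$ be a CNF formula with $|\varphi|\ge n$. By [20], we can sample $O(n)$ affine equations over $\mathbb F_2$ in polynomial time with the following property. If $\varphi$ is satisfiable, then with probability $\Omega(1/n)$ exactly one satisfying assignment obeys them. Let $g(z)$ count the clauses and equations violated by $z$. We construct normalized queries and keys that satisfy (6).

Call a matrix *short* if it has the form $UV^\top$, where the inner dimension and the magnitudes of the entries are $\operatorname{poly}(|\varphi|)$, and the factors can be computed in time $N\operatorname{poly}(|\varphi|)$. Sums of polynomially many short matrices are short. Entrywise products of a constant number of them are short too, by taking tensor products of rows.

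An *equality test* compares an $O(n)$-bit string computed from $i$ with one computed from $j$. The Hamming distance between the two strings is a short matrix. The indicator of equality is within $1/n$ of a short matrix with entries in $[0,1]$. To see this, read the strings as integers and average the indicators of congruence modulo the first $Cn^2$ primes, for a large constant $C$. A non-zero difference has only $O(n)$ prime divisors.

We now build three short matrices.

1. *The support penalty $\Delta$.* Call a pair *supported* if it is not an "other" pair in the table. Off the diagonal, the supported pairs are the union of $O(1)$ equality relations: one for twins, one for a probe and its $E_m$, and one for the test pairs of each prefix length. Distinct dummy strings are used where a relation does not apply. Let $\Delta$ be the product of the corresponding Hamming distances. It is zero on supported pairs and at least $1$ on the other off-diagonal pairs.

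2. *The formula penalty $\Gamma$.* Suppose that $j\in X_{a,b}$ and that the address of $i$ has a symbol $c$ in position $|a|+1$. Set $\Gamma_{ij}=g(a,c,b)$ in this case, and $\Gamma_{ij}=0$ otherwise. For fixed $|a|$, the violation of a clause is the product of a bit depending on $i$ and a bit depending on $j$. The violation of an equation is the XOR of two such bits, and $x\oplus y=x+y-2xy$. Thus $\Gamma$ is short. It is non-negative, equals $g(z(i,j))$ on test pairs, and vanishes on the remaining supported pairs.

3. *The base scores $F$.* On supported pairs, $\ln w_{ij}^0$ is a fixed function of $O(1)$ equality tests. These record whether the tokens are twins, whether $i$ is a probe, the index $m$ or prefix length of the subtree $E_m$ or slot containing $j$, and which address symbols of $i$ agree with that slot. Extend this function by zero to the unused outcomes, and take its multilinear extension. This is bounded and Lipschitz on the unit cube. Substituting the approximate indicators gives a short, uniformly bounded matrix $F$ that is within $O(1/n)$ of $\ln w^0$ on supported pairs.

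The short matrix $F-3\ln N\,(\Delta+\Gamma)=UV^\top$ reproduces the weights kept in $P^\circ$ up to a factor $1+O(1/n)$. It gives weight $O(N^{-3})$ to all other pairs. Hence it satisfies (6).

It remains to normalize. Let $d_0$ be the inner dimension. Choose an integer $\nu=\operatorname{poly}(|\varphi|)$ that bounds all squared row norms of $U$ and $V$ and satisfies $\nu^2\ge2d_0+4$. Append $(\sqrt{\nu-\|U_i\|^2},\,0)$ to $U_i$ and $(0,\,\sqrt{\nu-\|V_j\|^2})$ to $V_j$. Then map each resulting vector $x$ to
$$\sqrt{\nu/2}\;(x,-x,0,\dots,0)\in\mathbb R^d,\qquad d=\nu^2 .$$
The images $\mathbf q_i,\mathbf k_j$ have mean zero and squared norm $d$, and $\mathbf q_i^\top\mathbf k_j/\sqrt d=U_i^\top V_j$. Rounding to $O(\log Nd)$ bits changes the scores by $o(1)$, which preserves (6).

Apply Lemma C.2, test every listed string against $\varphi$, and repeat with $O(n)$ independent systems of equations. If $\varphi$ is satisfiable, this finds a satisfying assignment with probability at least $2/3$. The total time is
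$$\big(N^{1+\gamma+o(1)}+2^n/\sqrt r\big)|\varphi|^{O(1)}\le2^{(1-c)n}|\varphi|^{O(1)}$$
for a constant $c>0$ depending only on $\gamma$ and $\sigma$. ∎

### C.4 Corollary 3.4: The Exact Exponents

The upper bounds follow from Theorem 3.2, using its last claim for $\alpha<2$ and $k=\lfloor\alpha\rfloor-1$ for $\alpha\ge2$.

For the lower bounds, note that $f_k(\eta_0)=(k+1)\eta_0-k\eta_0^2$ when $\eta_0\le1/k$. If $\alpha<k+1$, we can therefore fix $\eta_0,\varepsilon>0$ with $\alpha\eta_0+\varepsilon\le f_k(\eta_0)-\varepsilon$. An algorithm with factor $\alpha$ then solves the task of Theorem 3.3.

For $\alpha<2$, apply Theorem 3.3(a) with $\rho=\gamma$ arbitrarily close to $1$. Then $k=1$, and the hierarchies are complete. For $\alpha\ge2$, apply it with $\rho=1$ and any $\gamma<1/(\lfloor\alpha\rfloor-1)$. Then $k\ge\lfloor\alpha\rfloor$, so $\alpha<k+1$. ∎

## Appendix D: Limitations

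Our results concern the worst row, a given hierarchy and an output in $\mathcal B$. They do not determine the best guarantee for the average row, or for an algorithm that may choose its own tree. They are consistent with the KL-optimality theorem of [1].

The unconditional lower bound allows score matrices of large rank. For explicit vectors, we prove only the reduction in Theorem 3.3(b), whose dimension is polynomial in $|\varphi|$. This dimension is polylogarithmic in $N$ for formulas of polynomial size.

Finally, the upper bound has an additive $\varepsilon$. We have not optimized its polynomial factors or evaluated the algorithm on trained models.
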